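\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Backward Error Analysis of Federated Learning Methods\\ Using Mean Evaluation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward error analysis describes a discrete optimizer by the gradient flow of a modified loss. Lim, Kim and Moon found this loss for FedAvg and showed that it contains a \textit{dispersion term}, which rewards disagreement among the client gradients. We give a simpler proof of their theorem. A round of FedAvg and the flow average the same mini-batch gradients, but evaluate them at different points. The mean offset between these points is a first-order quantity that can be read off directly, and one linearization turns it into the gradient of the implicit regularizer. The proof needs no sum over pairs of mini-batches and no matching of power series, and it bounds the error uniformly in the number of local steps, the number of clients and the dimension. The modified losses of FedSAM and SCAFFOLD follow by recomputing the offset.
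\end{abstract}

\section{Introduction}

In federated learning, clients train a shared model on data that they keep to themselves. The basic method is FedAvg \citep{mcmahan}: every client takes $E$ steps of \textit{stochastic gradient descent} (SGD) with learning rate $\eta$, and a server averages the results. On non-IID data the clients move in different directions, and their average departs from the path of centralized training. FedSAM \citep{caldarola,qu} and SCAFFOLD \citep{karimireddy} are two responses to this problem.

\textit{Implicit regularization} gives a formula for such departures. \citet{barrett} showed that \textit{gradient descent} (GD) tracks the gradient flow of the loss plus a penalty, and \citet{smith} did the same for an epoch of shuffled SGD. The main theorem of \citet{lim} extends this to FedAvg. Up to $O(E^3\eta^3)$, the expected result of a round lies on the gradient flow of a loss with two extra terms: the penalty of SGD, and a negative multiple of the variance of the client gradients.

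Their proof follows that of \citet{smith}. It expands a local run into Hessian--gradient products indexed by ordered pairs of mini-batches. It symmetrizes this sum, restores the diagonal, and rewrites the result as a gradient. It then expands a flow with an unknown correction to second order, solves for the correction, and regroups the answer by a variance identity.

Most of this computation can be avoided by subtracting the algorithm from the flow before expanding either one. What remains to be found is where each mini-batch gradient is evaluated on average. A mini-batch comes after half of the other mini-batches of its own client, whereas the flow has on average completed half of a global step. The difference between these two positions accounts for both terms of the regularizer.

\paragraph{Contributions.} The modified losses below are due to \citet{lim}. This paper adds the following.
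\begin{itemize}
\item A short, self-contained proof of their FedAvg theorem, including the remainder (Appendix~\ref{app:fedavg}). It consists of one use of the chain rule, two first-order means, and one linearization.
\item Proofs of a few lines each for FedSAM, SCAFFOLD and partial participation.
\item An explicit constant for the FedAvg remainder, which \citet{lim} treat formally.
\end{itemize}

\section{Related Work}

\paragraph{Bias of FedAvg on non-IID data.}
\citet{karimireddy} bound the effect of client drift on convergence and correct it with control variates. For quadratic losses, \citet{charles} identify a surrogate loss that local update methods optimize exactly in expectation. For strongly convex losses, \citet{mangold} expand the stationary bias of FedAvg to first order in the learning rate. The theorem considered here concerns a single round and requires no convexity.

\paragraph{Implicit regularization.}
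The expansion over pairs of mini-batches already appears in the analysis of Reptile by \citet{nichol}. \citet{smith} combine it with backward error analysis and with the observation that an order and its reverse are equally likely. We keep that observation. \citet{shaw} obtain modified flows for shuffled SGD from splitting methods and the Baker--Campbell--Hausdorff formula.

Closest to our argument is \citet{dandi}. After expanding SGD to second order, they notice that its regularizer can be reproduced by evaluating each gradient at a displaced point, and they design algorithms on this basis. They also compute the leading difference between SCAFFOLD and FedAvg. The link between displacements and gradient variance is theirs. We obtain the displacement directly, as a mean position relative to the flow, so that it replaces the expansion. Two further ingredients come from numerical analysis. The role of the mean evaluation time is familiar from the Runge--Kutta order condition $\sum_i b_ic_i=1/2$ \citep{hairer}, and writing a time integral as an expectation is the device behind randomized midpoint methods \citep{shen}.

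\section{Backward Error Analysis}

\subsection{The idea of mean evaluation points}

We first describe the idea informally for GD. Let $g$ and $H$ be the gradient and Hessian of $\loss$ at $\omega_0$. A GD step evaluates the gradient at $\omega_0$. During the same time $\eta$, the gradient flow evaluates it along a short path whose mean position is about $\omega_0-\frac{\eta}{2}g$. Relative to the flow, GD therefore evaluates the gradient at an \textit{offset} $v=\frac{\eta}{2}g$. This changes the gradient by about
\[
Hv=\nabla\Big(\frac{\eta}{4}\|\nabla\loss\|^2\Big)(\omega_0),
\]
which gives the regularizer of \citet{barrett}. With many mini-batches, each has its own offset. A gradient is affine up to a second-order error, so only the mean of each offset matters.

\subsection{Backward error analysis for FedAvg}

\paragraph{Notations.}
There are $m$ clients, and client $j$ holds mini-batch losses $\loss_{j0},\dots,\loss_{j,E-1}$ on $\mathbb{R}^d$. The index $k$ in $\loss_{jk}$ names a mini-batch, regardless of when it is used. Put
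\[
\loss_j=\frac1E\sum_{k=0}^{E-1}\loss_{jk},\qquad
\loss=\frac1m\sum_{j=0}^{m-1}\loss_j,\qquad h=E\eta,
\]
and write $\avg$ for the average over all $(j,k)$. In a round, each client starts at $\omega_0$ and applies its $E$ maps $x\mapsto x-\eta\nabla\loss_{jk}(x)$ in a random order. The average of the $m$ endpoints is $\omega_E$. The gradients of $\loss_{jk},\loss_j,\loss$ at $\omega_0$ are $g_{jk},g_j,g$, and the Hessians of $\loss_{jk},\loss$ at $\omega_0$ are $H_{jk},H$.

We make two assumptions.
\begin{itemize}
\item[(A1)] Of any two mini-batches of a client, each comes first with probability $1/2$.
\item[(A2)] On the open ball $B$ of radius $r$ around $\omega_0$, each $\loss_{jk}$ has gradient of norm at most $G$ and a $\rho$-Lipschitz Hessian of operator norm at most $\beta$.
\end{itemize}
Assumption (A1) holds for the random shuffling of \citet{lim}, and the clients need not be independent. Assumption (A2) makes explicit the smoothness behind their Taylor expansions, and holds for any $C^3$ losses. The constants in $O(\cdot)$ and the threshold for ``small $h$'' depend only on $G,\beta,\rho,r$.

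\begin{theorem}[\citealp{lim}, Theorem 1]\label{thm:fedavg}
Assume (A1) and (A2), and let
\begin{equation}\label{eq:fedavg}
\tilde\loss_{FedAvg}=\loss
-\frac{E\eta}{4m}\sum_{j=0}^{m-1}\|\nabla\loss-\nabla\loss_j\|^2
+\frac{\eta}{4mE}\sum_{j=0}^{m-1}\sum_{k=0}^{E-1}\|\nabla\loss_{jk}\|^2 .
\end{equation}
Let $\omega(t)$ solve $\dot\omega=-\nabla\tilde\loss_{FedAvg}(\omega)$ with $\omega(0)=\omega_0$. Then, for small $E\eta$,
\begin{equation}\label{eq:follows}
\Ex\,\omega_E=\omega(E\eta)+O(E^3\eta^3).
\end{equation}
For $E=1$, \eqref{eq:fedavg} equals $\loss+\frac\eta4\|\nabla\loss\|^2$, the modified loss of a centralized SGD step on the pooled batch.
\end{theorem}

\paragraph{Dispersion term.}
The proof in Appendix~\ref{app:fedavg} shows that, up to $O(h^2)$, the mean offset of mini-batch $(j,k)$ is
\begin{equation}\label{eq:offset}
v_{jk}=\frac h2\,g-\frac\eta2\sum_{l\ne k}g_{jl}
=\underbrace{\frac h2\,(g-g_j)}_{\text{Client drift}}+\underbrace{\frac\eta2\,g_{jk}}_{\text{Own step}}.
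\end{equation}
The first part arises because the client follows its own gradient in place of the global one, and it produces the dispersion term. The second arises because a mini-batch never precedes itself, and it produces the penalty of SGD. The regularizer need not be guessed in advance: its value at $\omega_0$ is $\frac12\avg\langle g_{jk},v_{jk}\rangle$.

\subsection{Backward error analysis for FedSAM}

We take the local step of FedSAM to be $x\mapsto x-\eta\nabla\loss_{jk}(x+\varepsilon\nabla\loss_{jk}(x))$, with a constant $\varepsilon$. The method moves its evaluation points deliberately, which adds $\varepsilon g_{jk}$ to the offset.

\begin{corollary}\label{cor:sam}
Assume (A1), (A2) and $0\le\varepsilon\le E\eta$. Then \eqref{eq:follows} holds for FedSAM with the modified loss
\[
\tilde\loss_{FedSAM}=\tilde\loss_{FedAvg}+\frac\varepsilon2\avg\|\nabla\loss_{jk}\|^2 .
\]
\end{corollary}

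The added average splits as $\|\nabla\loss\|^2+\avg\|\nabla\loss-\nabla\loss_j\|^2+\avg\|\nabla\loss_j-\nabla\loss_{jk}\|^2$, and its middle part counteracts the dispersion term. This gives the expression in Corollary 2 of \citet{lim}, except that we retain the last term of \eqref{eq:fedavg}, which that expression omits.

\subsection{Backward error analysis for SCAFFOLD}

The local step of SCAFFOLD is $x\mapsto x-\eta(\nabla\loss_{jk}(x)-c_j+c)$, where the control variates $c_j$ are fixed before the round and $c$ is their mean. We assume $c_j=g_j+O(h)$. This holds if $c_j$ is the client gradient at a previous global parameter within $O(h)$ of $\omega_0$. The correction removes the client drift from the offset.

\begin{theorem}[\citealp{lim}, Theorem 3]\label{thm:scaffold}
Assume (A1), (A2) and $c_j=g_j+O(h)$. Then \eqref{eq:follows} holds for SCAFFOLD with the modified loss
\[
\tilde\loss_{SCAFFOLD}=\loss+\frac\eta4\|\nabla\loss\|^2+\frac\eta4\avg\|\nabla\loss_{jk}-\nabla\loss_j\|^2 .
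\]
\end{theorem}

Corollary~\ref{cor:sam} and Theorem~\ref{thm:scaffold} are proved in Appendix~\ref{app:others}.

\section{High-order Terms in the Remainder}

The proof of Theorem~\ref{thm:fedavg} has only three sources of error. Adding them up, as we do in Appendix~\ref{app:constant}, bounds all the high-order terms together.

\begin{corollary}\label{cor:constant}
In Theorem~\ref{thm:fedavg}, if $\beta E\eta\le1$ and $2GE\eta<r$, then
\[
\|\Ex\,\omega_E-\omega(E\eta)\|\le 3G(\beta^2+\rho G)\,E^3\eta^3 .
\]
\end{corollary}

This quantifies the condition $\eta\ll1/E$ of \citet{lim}. The exponent cannot be raised. For $m=E=1$ and $\loss(\omega)=\omega^2/2$, the flow and the update differ by $(e^{-h-h^2/2}-1+h)\,\omega_0=\frac13h^3\omega_0+O(h^4)$.

\section{Limitation and Conclusion}

Like the original theorem, Theorem~\ref{thm:fedavg} describes the mean of one round when $E\eta$ is small. It does not describe individual runs or their limit points. \citet{lim} also propose a higher-order regularizer for many local epochs and study the sharpness of minima. Those are separate claims, which we neither use nor reprove.

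Within this scope, the implicit regularizer is determined by the mean offset of each mini-batch from the flow. FedAvg, FedSAM and SCAFFOLD have different modified losses because their offsets differ, and each offset takes one line to compute.

\appendix

\section{A backward error analysis on FedAvg}\label{app:fedavg}

\begin{proof}[Proof of Theorem~\ref{thm:fedavg}]
Write $\tilde\loss_{FedAvg}=\loss+R$, and let $v_{jk}$ be defined by \eqref{eq:offset}. The chain rule and $\avg(g-g_j)=0$ give
\begin{equation}\label{eq:chain}
\nabla R(\omega_0)=\frac h2\avg\,(H_{jk}-H)(g-g_j)+\frac\eta2\avg H_{jk}g_{jk}=\avg H_{jk}v_{jk}.
\end{equation}
The same formula holds at every point of $B$, so the norm and the Lipschitz constant of $\nabla R$ are $O(h)$ there. In $B$, a local step has length $O(\eta)$ and the flow has speed $O(1)$. For small $h$, both therefore stay in $B$ and within $O(h)$ of $\omega_0$ throughout the round.

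Let $x_{jk}$ be the point at which client $j$ evaluates mini-batch $k$, and let $y=\omega(\tau)$ with $\tau$ uniform on $[0,h]$. Thus
\[
x_{jk}=\omega_0-\eta\sum_{l\text{ before }k}\nabla\loss_{jl}(x_{jl}),\qquad
y=\omega_0-\int_0^\tau(\nabla\loss+\nabla R)(\omega(t))\,dt .
\]
Each summand is $g_{jl}+O(h)$, and the integrand is $g+O(h)$. By (A1) and $\Ex\tau=h/2$,
\begin{equation}\label{eq:means}
\Ex\,x_{jk}=\omega_0-\frac\eta2\sum_{l\ne k}g_{jl}+O(h^2),\qquad
\Ex\,y=\omega_0-\frac h2\,g+O(h^2).
\end{equation}
Hence $\Ex(x_{jk}-y)=v_{jk}+O(h^2)$.

The round moves by exactly $-h\avg\nabla\loss_{jk}(x_{jk})$, and the flow by exactly $-h\,\Ex(\nabla\loss+\nabla R)(y)$. Subtract, and linearize each $\nabla\loss_{jk}$ at $\omega_0$:
\begin{equation}\label{eq:compare}
\begin{aligned}
\frac{\omega(h)-\Ex\,\omega_E}{h}
&=\avg\Ex\big[\nabla\loss_{jk}(x_{jk})-\nabla\loss_{jk}(y)\big]-\Ex\,\nabla R(y)\\
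&=\avg H_{jk}\,\Ex(x_{jk}-y)-\nabla R(\omega_0)+O(h^2).
\end{aligned}
\end{equation}
By \eqref{eq:chain} and \eqref{eq:means} this is $O(h^2)$, which proves \eqref{eq:follows}. If $E=1$, then $\loss_{j0}=\loss_j$ and
$R=\frac\eta4\avg\big(\|\nabla\loss_j\|^2-\|\nabla\loss-\nabla\loss_j\|^2\big)=\frac\eta4\|\nabla\loss\|^2$.
\end{proof}

\paragraph{Local epochs.}
The theorem also covers a client that makes $a$ passes over $K$ mini-batches, shuffled uniformly either once or afresh for each pass. Regard it as holding $E=aK$ mini-batches, with $a$ copies of each. Assign the copies to the occurrences of their mini-batch uniformly at random, which changes no iterate. The resulting order has the same law as its reverse, so (A1) holds.

\section{A backward error analysis on FedSAM and SCAFFOLD}\label{app:others}

We first record what the comparison \eqref{eq:compare} needs from an algorithm.

\begin{lemma}\label{lem:rule}
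Let $\loss$ be the average of finitely many losses $\loss_\alpha$ satisfying (A2), with gradients $g_\alpha$ and Hessians $H_\alpha$ at $\omega_0$. For small $T>0$, let $\omega^+=\omega_0-T\avg\nabla\loss_\alpha(x_\alpha)$, where the random points $x_\alpha$ always lie within $O(T)$ of $\omega_0$ and
\[
\Ex\,x_\alpha=\omega_0-\frac T2\,g+v_\alpha+O(T^2).
\]
Suppose that $\nabla R$ has norm and Lipschitz constant $O(T)$ on $B$, and that $\nabla R(\omega_0)=\avg H_\alpha v_\alpha$. Then the gradient flow of $\loss+R$ from $\omega_0$ satisfies $\Ex\,\omega^+=\omega(T)+O(T^3)$.
\end{lemma}

\begin{proof}
Take $y=\omega(\tau)$ with $\tau$ uniform on $[0,T]$. The velocity of the flow is $-g+O(T)$, so $\Ex(x_\alpha-y)=v_\alpha+O(T^2)$. As in \eqref{eq:compare},
\[
\frac{\omega(T)-\Ex\,\omega^+}{T}=\avg H_\alpha\,\Ex(x_\alpha-y)-\nabla R(\omega_0)+O(T^2)=O(T^2).\qedhere
\]
\end{proof}

In each application below, the bounds on $\nabla R$ and on $x_\alpha-\omega_0$ follow from (A2) as in Appendix~\ref{app:fedavg}. It remains to compute the offsets.

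\begin{proof}[Proof of Corollary~\ref{cor:sam}]
Take $T=h$. The gradient used in the update is evaluated at
$\omega_0-\eta\sum_{l\text{ before }k}g_{jl}+\varepsilon g_{jk}+O(h^2)$,
so the offset is $v_{jk}+\varepsilon g_{jk}$. The extra contribution $\varepsilon\avg H_{jk}g_{jk}$ is the gradient of $\frac\varepsilon2\avg\|\nabla\loss_{jk}\|^2$ at $\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaffold}]
The corrections $c-c_j$ cancel at the server, so the round has the form required by Lemma~\ref{lem:rule} with $T=h$. The step on mini-batch $l$ is $-\eta(u_{jl}+O(h))$, where $u_{jl}=g+g_{jl}-g_j$. Since $\sum_l u_{jl}=Eg$, the offset is
\[
\frac h2\,g-\frac\eta2\sum_{l\ne k}u_{jl}=\frac\eta2\,u_{jk}.
\]
Since $\sum_k(g_{jk}-g_j)=0$, the stated regularizer has gradient
$\frac\eta2Hg+\frac\eta2\avg H_{jk}(g_{jk}-g_j)=\frac\eta2\avg H_{jk}u_{jk}$ at $\omega_0$, as required.
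\end{proof}

\paragraph{Partial participation.}
Suppose that $n$ cohorts of $m$ clients each run one round of FedAvg, in a uniformly random order. Index the cohorts by $i$, let $g_i$ be the mean gradient of cohort $i$ at $\omega_0$, and assume that $T=nh$ is small. Every other cohort precedes cohort $i$ with probability $1/2$, so the offset of mini-batch $(i,j,k)$ is
\[
\frac h2\sum_{i'}g_{i'}-\frac h2\sum_{i'\ne i}g_{i'}-\frac\eta2\sum_{l\ne k}g_{ijl}
=\frac h2\,g_i-\frac\eta2\sum_{l\ne k}g_{ijl}.
\]
This is \eqref{eq:offset} for cohort $i$ alone. By \eqref{eq:chain} and Lemma~\ref{lem:rule}, the modified loss for the $n$ rounds is the average of \eqref{eq:fedavg} over the cohorts, and the expected parameter lies within $O(n^3E^3\eta^3)$ of its flow at time $T$. \citet{lim} state this loss without derivation in their appendix.

\section{A bound on the high-order terms}\label{app:constant}

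\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Regard $v_{jk}$ as a function of the base point in $B$. By the first expression in \eqref{eq:offset}, it has norm at most $Gh$ and is $\beta h$-Lipschitz. By \eqref{eq:chain}, $\|\nabla R\|\le\beta Gh\le G$, and $\nabla R$ is $(\beta^2+\rho G)h$-Lipschitz. Therefore
\[
\|x_{jk}-\omega_0\|\le Gh,\qquad \|\omega(t)-\omega_0\|\le2Gt\quad(0\le t\le h),
\]
and all these points lie in $B$ because $2Gh<r$. In particular, $\Ex\|y-\omega_0\|\le Gh$ and $\Ex\|y-\omega_0\|^2\le\frac43G^2h^2$. The three errors in \eqref{eq:compare} are bounded as follows.
\begin{itemize}
\item Linearizing $\nabla\loss_{jk}(x_{jk})$ and $\nabla\loss_{jk}(y)$ costs at most $\frac\rho2\big(1+\frac43\big)G^2h^2=\frac76\rho G^2h^2$.
\item Replacing $\Ex\,\nabla R(y)$ by $\nabla R(\omega_0)$ costs at most $(\beta^2+\rho G)Gh^2$.
\item The remainders in \eqref{eq:means} are at most $\beta Gh^2$ and $\Ex\int_0^\tau(2\beta Gt+\beta Gh)\,dt=\frac56\beta Gh^2$. After multiplication by $H_{jk}$, they cost at most $\frac{11}6\beta^2Gh^2$.
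\end{itemize}
The total is $\big(\frac{17}6\beta^2G+\frac{13}6\rho G^2\big)h^2\le3G(\beta^2+\rho G)h^2$. Multiplying by $h$ gives the claim.
\end{proof}

\end{document}
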